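# NEARLY TIGHT UNCONDITIONAL TIME BOUNDS FOR PREDICTING THE RECURSIVE MINIMUM NORM POINT ALGORITHM IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how long it takes, in a fixed dimension $n$, to decide whether the recursive minimum norm point algorithm of Kise and Sekitani, run in exact arithmetic, ever selects a given ray. For inputs of length $L$ and every $\varepsilon>0$, a deterministic multitape Turing machine can decide this in time $O(L^{\lfloor n/2\rfloor+2+\varepsilon})$, and for $n\ge 13$ none can do so in time $O(L^{\lfloor (n-9)/2\rfloor-\varepsilon})$. The lower bound rests on no unproved hypothesis. The same bounds hold for deciding whether the steepest descent path of a linear function in a polytope touches a given constraint.

## 1. Introduction

For finite subsets $P$ and $R$ of the Euclidean space $E^n$, let $C(P)$ be the convex hull of $P$ and $Cone(R)$ the cone generated by $R$, assumed pointed. Write $Nr(F)$ for the point of least norm in a polyhedron $F$. Kise and Sekitani [15], extending Sekitani and Yamamoto [20], gave a recursive algorithm $\mathcal N_P$ for
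$$\min\{\|x\| \mid x\in C(P)+Cone(R)\}. \tag{1.1}$$
They proved that it is finite, bounded its running time in the plane, and examined its behavior by experiment. The algorithm keeps no basis, and its current point depends on the history of the run. When $|P|=1$ it follows, up to scaling, the steepest descent path of a linear function in a cone. In linear programming such paths are known from the gravitational method [6], of which they are the case of a ball of radius zero.

The gravitational method and Wolfe's method [22] can both take exponentially many steps [8, 9, 18]. A long path, however, does not show that it is hard to find out where the path goes. That question has been studied for the simplex method by Disser and Skutella [10], Adler, Papadimitriou and Rubinstein [2], and Fearnley and Savani [12]. Closest to our setting, Disser and Mosis [9] show that it is PSPACE-hard to decide whether Wolfe's method ever inserts a given point. These results let the dimension grow, and they yield time bounds only under complexity assumptions. There is a reason for this. A method whose next basis is a polynomial time function of the input and the current basis can be followed in polynomial space. To prove that the time exponent for predicting it grows with the dimension would therefore separate P from PSPACE.

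We show that for the recursive algorithm and for steepest descent the exponent can be determined unconditionally, up to an additive constant. Fix $n$, and ask whether the exact run ever selects a given ray or touches a given constraint. Let the input have $m$ points and rays, or $m$ inequalities, with entries of $O(\log m)$ bits. On deterministic multitape Turing machines, for every $\varepsilon>0$,
$$\text{time } O(m^{\lfloor n/2\rfloor+1+\varepsilon}) \text{ suffices, and for } n\ge13 \text{ time } O(m^{\lfloor (n-9)/2\rfloor-\varepsilon}) \text{ does not.}$$
By contrast, Problem (1.1) itself is solved in almost linear time in fixed dimension. The lower bound also holds for the starting point that [15] prescribes for cones. The upper bound is not obtained by simply running the algorithm, since a single iterate can have $\Omega(m^{\lfloor (n-9)/2\rfloor})$ digits.

Several ideas come from earlier work. The time hierarchy theorem has been used to obtain polynomial lower bounds for pebble games and consistency tests [1, 5]. Nested polygons give long simplex paths in the deformed products of Amenta and Ziegler [3]. We store a stack in a real number as Siegelmann and Sontag do [21]. General piecewise constant vector fields simulate Turing machines [4] by returning repeatedly to the same regions, which a steepest descent path cannot do. Our upper bound combines the halving scheme of fast continued fraction algorithms [19] with the rounding of Frank and Tardos [13].

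Section 2 defines the two decision problems and lists the results we quote. Section 3 proves the upper bound. Section 4 constructs a polytope whose steepest descent path performs a prescribed long sequence of projections exactly. Section 5 derives the lower bound.

## 2. Preliminary

By [15, Theorem 2.1], a point $y$ of $C(P)+Cone(R)$ solves (1.1) if and only if
$$y^\top(p-y)\ge0\quad(p\in P),\qquad y^\top r\ge0\quad(r\in R). \tag{2.1}$$
If $P=\{w\}$ and the solution is $y=w+\sum_r\lambda_rr$ with $\lambda\ge0$, it follows that
$$\lambda_r\,y^\top r=0\quad(r\in R),\qquad w^\top y=\|y\|^2. \tag{2.2}$$

The main loop of $\mathcal N_P$ starts, with $k=1$, from any $x_0\in C(P)+Cone(R)$ satisfying $x_0^\top r\ge0$ for all $r\in R$.

**Step 1 :** If $x_{k-1}$ solves (1.1), stop. Otherwise let $P_k$ consist of the $p\in P$ minimizing $x_{k-1}^\top p$, and let $R_k=\{r\in R\mid x_{k-1}^\top r=0\}$.

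**Step 2 :** Obtain $y_k=Nr(C(P_k)+Cone(R_k))$ by a recursive call.

**Step 3 :** If $y_k$ solves (1.1), stop.

**Step 4 :** Let $x_k$ be the last point $x$ of the segment from $x_{k-1}$ to $y_k$ with $x^\top(p-y_k)\ge0$ for $p\in P\setminus P_k$ and $x^\top r\ge0$ for $r\in R\setminus R_k$. Increase $k$ and return to Step 1.

The lengths of the rays do not affect this loop. For $P=\{w\}$, the version $\mathcal N_C$ of [15, Section 5] prescribes the start. Unless $w$ is already optimal, it computes $z_0=Nr(C(\{r/\|r\|\mid r\in R\}))$. It then takes for $x_0$ a positive multiple of the last point of the half-line $z_0+tw$, $t\ge0$, that satisfies all the inequalities $x^\top r\ge0$.

**Lemma 2.1.** *If $x_{k-1}=u/\tau$ with $\tau>0$, then $x_k=(u+ty_k)/(\tau+t)$, where*
$$t=\min\Big\{\frac{u^\top g}{-y_k^\top g}\;\Big|\; g\in(P-y_k)\cup R,\ y_k^\top g<0\Big\}. \tag{2.3}$$

Proof: The points $(u+ty_k)/(\tau+t)$, $t\ge0$, form the segment of Step 4 without $y_k$, and the conditions of Step 4 are homogeneous in $x$. By (2.1), the set in (2.3) is nonempty and no member of $P_k$ or $R_k$ contributes to it. □

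Next let $Q=\{x\mid a_j^\top x\ge b_j,\ j=1,\dots,m\}$ be a polytope. *Steepest descent* for the function $-c^\top x$ starts at $x_0\in Q$ and computes
$$y_k=Nr\big(c+Cone(\{a_j\mid a_j^\top x_{k-1}=b_j\})\big),$$
the projection of $c$ on the cone of feasible directions. It stops if $y_k=0$. Otherwise $x_k$ is the last point of $Q$ on the half-line $x_{k-1}+ty_k$. For either method, $N$ denotes the number of iterations begun.

**Lemma 2.2.** *For fixed $n$ we have $N=O(m^{\lfloor n/2\rfloor})$, where $m=|P|+|R|$ in the case of $\mathcal N_P$.*

Proof: For $\mathcal N_P$, the sets $C(P_k)+Cone(R_k)$ are faces of the polyhedron and $\|y_k\|$ strictly decreases [15, Lemmas 3.6 and 3.9]. These faces are thus distinct. By homogenization they correspond to faces of a polytope of dimension at most $n$ with at most $m$ vertices.

For steepest descent, (2.2) shows that $y_k$ lies in the set defining $y_{k+1}$. It violates (2.1) there, because of the blocking constraint. Hence $\|y_{k+1}\|<\|y_k\|$, and no set of tight constraints recurs. In both cases the upper bound theorem [16] bounds the number of faces by $O(m^{\lfloor n/2\rfloor})$. □

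We study the following problems with rational data in $E^n$.

**RAY($n$).** Given $P,R,x_0$ as above and $r^*\in R$, is $r^*\in R_k$ for some $k$?

**WALL($n$).** Given $Q,c,x_0$ as above and an index $j^*$, does the steepest descent path contain a point with $a_{j^*}^\top x=b_{j^*}$?

Let $L$ be the length of the input and $B$ the largest number of bits in a numerator or denominator. *Time* means time on a deterministic multitape Turing machine. Implied constants may depend on the dimension and on $\varepsilon>0$. We use three known results.

**Theorem 2.3.**

*(a) (Megiddo [17]) A convex quadratic program with a fixed number of variables and $m$ linear constraints can be solved with $O(m)$ arithmetic operations on numbers of $O(B)$ bits, and in time $O((mB)^{1+\varepsilon})$.*

*(b) (Eisenbrand and Rote [11]) A shortest nonzero vector of a lattice of fixed dimension, given by a basis of $b$ bits, can be found in time $O(b^{1+\varepsilon})$.*

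*(c) (Hennie and Stearns [14]) For rationals $1<\alpha<\alpha'$, some language is decided by a two-tape machine in time $O(\ell^{\alpha'})$ on words of length $\ell$, and by no multitape machine in time $O(\ell^\alpha)$.*

Part (a) applies to (1.1): its solution is the vector $y$ in the minimizer of $\|y\|^2/2-\alpha$ subject to $y^\top p\ge\alpha$ $(p\in P)$ and $y^\top r\ge0$ $(r\in R)$.

## 3. Algorithm $\mathcal F$ for Following the Path

We shall follow the run without writing down its iterates. The first lemma replaces a long vector by a short one that small linear forms cannot distinguish from it. The construction is that of [13], and we repeat it to obtain the running time.

**Lemma 3.1.** *Fix $s$. Given $v\in\mathbb Z^s$ of $b$ bits and an integer $G\ge2$, one can find in time $O((b+\log G)^{1+\varepsilon})$ a vector $\bar v\in\mathbb Z^s$ of $O(\log G)$ bits such that $g^\top v$ and $g^\top\bar v$ have the same sign (positive, zero or negative) for every $g\in\mathbb Z^s$ with $\|g\|_1\le G$.*

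Proof: Assume $v\ne0$. Put $\mu=\|v\|_\infty$, $\eta=1/(2(s+1)G)$ and $U=\eta^{-s-1}$. The lattice of vectors $(p-qv/\mu,\ q/U)$, $(p,q)\in\mathbb Z^{s+1}$, has determinant $\eta^{s+1}$. By Minkowski's theorem a shortest nonzero vector has length at most $\sqrt{s+1}\,\eta\le1/(2G)$. Find one by Theorem 2.3(b). It has $q\neq0$, so we may assume $1\le q\le U$, and then $\|p\|_\infty\le U$.

The integer vector $v'=qv-\mu p$ satisfies $\|v'\|_\infty\le\mu/(2G)$. It vanishes wherever $v$ has an entry $0$ or $\pm\mu$, so it has smaller support than $v$. Moreover
$$q\,g^\top v=\mu\,g^\top p+g^\top v',\qquad |g^\top v'|\le\mu/2.$$
Thus $g^\top v$ has the sign of $g^\top p$ if this is nonzero, and otherwise that of $g^\top v'$.

Repeating with $v'$ gives $p_1,\dots,p_k$, $k\le s$, such that $g^\top v$ has the sign of the first nonzero $g^\top p_i$ and vanishes if there is none. Since $|g^\top p_i|\le GU$, we can take $\bar v=\sum_i(2GU)^{k-i}p_i$. □

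A *linear process* on $\mathbb Z^s$ with parameter $\beta\ge1$ repeats a deterministic step of the following kind. The step inspects the state $v$ only through the signs of adaptively chosen integer linear forms, and it may raise a flag. It then either stops or chooses an integer matrix $A$ and replaces $v$ by $Av$. All coefficients of the forms and of $A$ have absolute value at most $2^\beta$.

The next algorithm returns the product of the matrices of the first $2^h$ steps from $v$. It also reports whether a flag or a stop occurred. A stopping step has the identity as its matrix.

**Algorithm $\mathcal F(v,h)$**

**Step 0 :** Obtain $\bar v$ from Lemma 3.1 with $G=(s2^\beta)^{2^h}$.

**Step 1 :** If $h=0$, perform one step on $\bar v$ and return its outcome.

**Step 2 :** Call $\mathcal F(\bar v,h-1)$ and let $A$ be the matrix returned.

**Step 3 :** Call $\mathcal F(A\bar v,h-1)$ and let $A'$ be the matrix returned. Return $A'A$ and the combined reports.

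**Lemma 3.2.** *Fix $s$. Suppose that a linear process starts from a state of $O(\beta)$ bits and stops at its $N$th step, and that a step on a state of $O(\beta)$ bits takes time $O(W)$. Then one can decide whether it raises a flag in time $O(NW+(N\beta)^{1+\varepsilon})$.*

Proof: A test in the first $2^h$ steps asks for the sign of $g^\top A_i\cdots A_1v$ with $i<2^h$. This is an integer form in $v$ whose coefficient vector has 1-norm at most $G$. By induction on the tests, these steps are identical for $v$ and $\bar v$. Induction on $h$ now shows that $\mathcal F$ is correct.

The size of $\bar v$ is $O(2^h\beta)$ whatever the size of $v$, and the same bound holds for $A$ and $A'$. Hence a call at level $h$ handles a bounded number of integers of $O(2^h\beta)$ bits, with a constant independent of $h$. Keeping the unfinished calls on one tape, we get
$$T(h)=2T(h-1)+O((2^h\beta)^{1+\varepsilon}),\qquad T(0)=O(W+\beta^{1+\varepsilon}).$$
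Thus $T(h)=O(2^hW+(2^h\beta)^{1+\varepsilon})$. Run $\mathcal F$ for $h=0,1,\dots$ until it reports a stop. □

**Theorem 3.3.** *For fixed $n$ and $\varepsilon>0$, RAY($n$) and WALL($n$) can be solved in time $O((NmB)^{1+\varepsilon})$. In particular they can be solved in time $O(L^{\lfloor n/2\rfloor+2+\varepsilon})$, and in time $O(m^{\lfloor n/2\rfloor+1+\varepsilon})$ when $B=O(\log m)$.*

Proof: Represent $x_{k-1}=u/\tau$ by $(u,\tau)\in\mathbb Z^{n+1}$. For $\mathcal N_P$, first compute the solution $x^*$ of (1.1). Step 1 tests the signs of the entries of $u-\tau x^*$ and of $O(m)$ numbers $u^\top(p-p')$ and $u^\top r$. We raise the flag if $r^*\in R_k$.

The vector $y_k$ depends only on $P_k$ and $R_k$, and we compute it by Theorem 2.3(a). Like $x^*$, it has $O(B)$ bits. The minimum in (2.3) is located by $O(m)$ further sign tests. After that, $(u,\tau)\mapsto(u+ty_k,\tau+t)$ is a linear map with entries of $O(B)$ bits. Clearing denominators gives a linear process with $\beta=O(B)$ and $W=(mB)^{1+\varepsilon}$.

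Steepest descent is treated in the same way, with the slacks $a_j^\top u-b_j\tau$ and the update $(u+ty_k,\tau)$. Apply Lemma 3.2, then Lemma 2.2 and $m,B\le L$. □

## 4. A Polytope That Performs Projections

Fix $D\ge8$ and $d\ge2$. A *cut* is a vector $g\in E^D$ with one or two nonzero entries, each $\pm1$. To *apply* it to $v\in E^D$ is to project $v$ orthogonally on the half-space $g^\top v\ge0$. Let an integer $\ell\ge1$ and three lists of cuts $\Sigma_{\rm in},\Sigma,\Sigma_{\rm out}$ be given. We construct a polytope $Q\subset E^{D+2d}$ in which steepest descent applies $\Sigma_{\rm in}$, then $\ell^d$ copies of $\Sigma$, then $\Sigma_{\rm out}$.

A point is written $u=(v,X_1,S_1,\dots,X_d,S_d)$, and the pair $(X_i,S_i)$ is called *cam $i$*. Each cam slides along a very flat convex polygon. Some edges of the polygon are tilted in the earlier coordinates, so that their reactions push $v$ or drive a cam of smaller index.

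There are four kinds of *instructions*, each with an affine function $\varphi$:

| instruction | cut$(g)$ | unit | forward$(h)$ | back$(h)$ |
|---|---|---|---|---|
| $\varphi$ | $g^\top v$ | $v_1-1$ | $X_h-S_h$ | $-X_h$ |

The first two are *data instructions* and the last two are *strokes*. We write call$(h)$ for forward$(h)$ followed by back$(h)$.

Each cam has a list of instructions. The list of cam 1 consists of $\ell$ copies of $\Sigma$. For $1<i<d$, the list of cam $i$ consists of $\ell$ copies of call$(i-1)$. The list of cam $d$ is:

1. call$(d-1)$, call$(d-2)$, …, call$(1)$;
2. cut$(e_j)$, cut$(-e_j)$ for each coordinate vector $e_j$ of $E^D$, and then unit;
3. $\Sigma_{\rm in}$, then $\ell$ copies of call$(d-1)$, then $\Sigma_{\rm out}$.

Let $M$ be two more than twice the length of the longest list, and put
$$K_1=100,\qquad \Lambda_i=400K_iM^2,\qquad K_{i+1}=10M\Lambda_i.$$
The inequalities of $Q$ are called *walls*. The *box walls* are $-2\le v_j\le2$. Each cam has the following walls, where we omit its index from $X,S,K,\Lambda$.

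- The *left wall* is $X\ge0$, except that for cam $d$ it is $X\ge-M^2\Lambda$.
- The *right wall* is $X\le M\Lambda$, and the *roof* is $S\le3KM^2$.
- For $j=0,\dots,M$, the *plain wall* of index $j$ is $S\ge K(2jX/\Lambda-j^2)$. It is omitted if $j=2l$ and the $l$th instruction of the cam is a stroke.
- The $l$th instruction has a *coupled wall* of index $j=2l$, namely $S+\varphi\ge K(2jX/\Lambda-j^2)$.

Plain and coupled walls are called *floor walls*. Coupled walls have indices between $2$ and $M-2$, and the plain wall of index $0$ says $S\ge0$. Hence $Q$ is bounded, and every instruction of a cam satisfies $|\varphi|\le K/10$ on $Q$. The origin lies in $Q$, and $v=0$, $X_i=\Lambda_i$, $S_i=2K_iM^2$ is an interior point. Define $c$ by $c^\top u=X_d-S_d$.

To treat cones as well, we let the polytope expand and shrink slightly. Write the walls as $a_j^\top u\ge b_j$. A *motion* is a pair of continuous functions $u(t),\theta(t)$ on $t\ge0$, with finitely many linear pieces, such that
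$$|\theta-1|\le\frac1{100M},\qquad u\in\theta Q,\qquad u'=c+\sum_j\lambda_ja_j. \tag{4.1}$$
Each multiplier $\lambda_j\ge0$ is constant on each piece, and is positive only if its wall is *tight* there, that is, $a_j^\top u=\theta b_j$. By (2.2), a steepest descent path, continued as a constant after its end, is a motion with $\theta=1$. In a motion all constant terms, including that of unit, are multiplied by $\theta$.

We now fix a motion and consider one cam.

**Lemma 4.1.** *If $X\ge0$ and a floor wall of index $j$ is tight, then $|X/\Lambda-j|<0.7$ and $S<2KM^2$. If this wall is coupled, then $S<K(M^2-M)$. If $X\le0$, no floor wall of positive index is tight.*

Proof: Put $\xi=X/(\theta\Lambda)$. A floor wall of index $j$ bounds $S$ from below by a number within $\theta K/10$ of $\theta K(\xi^2-(\xi-j)^2)$. For $\xi\le0$ and $j\ge1$ this number is negative, which proves the last assertion.

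For $0\le\xi\le M$, compare the tight wall with a floor wall whose index is within $1/2$ of $\xi$. This gives $(\xi-j)^2\le1/4+2/10$, so
$$|\xi-j|<0.68,\qquad S\le\theta K(\xi^2+0.1). \tag{4.2}$$
Up to this point we have used only $\theta>0$. By (4.1), $|X/\Lambda-\xi|\le0.01$, and the first assertion follows. For a coupled wall $\xi<M-1.32$, whence $S\le\theta K(M-1)^2<K(M^2-M)$. □

The *force* $(f_X,f_S)$ on a cam is the part of $(X',S')$ contributed by $c$ and by the walls of cams of larger index. Let $\mu_j$ be the sum of the multipliers of its own floor walls of index $j$. Then
$$X'=f_X-\sum_j\sigma_j\mu_j+\lambda_{\rm left}-\lambda_{\rm right},\qquad S'=f_S+\sum_j\mu_j-\lambda_{\rm roof}, \tag{4.3}$$
where $\sigma_j=2jK/\Lambda$ lies between $0$ and $\kappa=1/(200M)$. A cam is *parked* if $X=0$ and $S\ge K(M^2-M)$.

**Lemma 4.2.** *Suppose that during an interval a cam other than cam $d$ receives the force $\psi(t)(-1,0)$ with $\psi\ge0$, and that initially $S\ge K(M^2-M)$. Then none of its coupled walls is tight during the interval. The cam ends parked if it starts parked or if $\int\psi\ge(M+1)\Lambda$.*

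Proof: By (4.3), $S$ can decrease only at the roof. So $S\ge K(M^2-M)$ throughout, and Lemma 4.1 applies. Also $X<(M+1)\Lambda$, and $X'\le-\psi$ whenever $X>0$. □

The next lemma shows that a forward stroke runs through the list of a cam in order.

**Lemma 4.3.** *Suppose that during an interval a cam has $X\ge0$ and receives the force $\psi(t)(1,-1)$, with $\psi\ge0$ and $\int\psi\ge(M+1)\Lambda$. Then it ends with $S\ge K(M^2-M)$.*

*If it starts with $X=0$, there are consecutive subintervals $I_1,I_2,\dots$, one for each of its instructions, such that the $l$th coupled wall is tight only within $I_l$ and $\int_{I_l}\mu_{2l}\ge\Lambda/4$.*

Proof: Let $\Psi(t)$ be the integral of $\psi$ from the start, and note that $2KM^2=\Lambda/200$. While $S>2KM^2$, no floor wall is tight and $S'\le-\psi$. So $S\le2KM^2$ holds by the time $\Psi$ reaches $\Lambda$, and once it holds it persists. From then on the roof is not tight, and over any subinterval
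$$\int\sum_j\mu_j=\Delta\Psi+\Delta S,\qquad|\Delta S|\le\Lambda/200. \tag{4.4}$$

The left wall has multiplier zero: on a piece with $X\equiv0$ no floor wall of positive index is tight, so (4.3) reads $0=\psi+\lambda_{\rm left}$. Therefore, on any subinterval in whose interior the right wall is not tight,
$$\Delta\Psi-\kappa(\Delta\Psi+\Lambda/200)\le\Delta X\le\Delta\Psi. \tag{4.5}$$
The two bounds differ by at most $\Lambda/100$ if $\Delta\Psi\le(M+1)\Lambda$. Since $X\le(M+0.01)\Lambda$, the right wall is first tight at a time $t^*$ with $\Psi(t^*)\le(M+1)\Lambda$.

At any later time, (4.5) applied from the most recent contact with the right wall gives $X/\Lambda\ge M-0.02$. Thus no coupled wall is tight after $t^*$. The plain wall of index $M$ then gives $S\ge K(M^2-0.05M)$, which proves the first assertion.

Now let $X=0$ at the start. Up to time $t^*$ we have $|X-\Psi|\le\Lambda/100$, so a floor wall of index $j$ can be tight only while $|\Psi/\Lambda-j|<0.71$. Let $I_l$ run between the first times at which $\Psi/\Lambda$ equals $2l-1$ and $2l+1$. These intervals precede $t^*$, because $2l+1\le M-1$. While $|\Psi/\Lambda-2l|\le1/4$, only floor walls of index $2l$ can be tight. By (4.4), $\int_{I_l}\mu_{2l}\ge\Lambda/2-\Lambda/200$. □

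We say that the $l$th instruction is *executed* on $I_l$. A wall *acts on* a variable if it involves that variable and has a positive multiplier. Although the timing in Lemma 4.3 is approximate, the effect of a cut is exact.

**Lemma 4.4.** *Suppose that a data instruction is executed while no other coupled wall acts on $v$.*

*(a) If it is cut$(g)$ and initially $\|v\|\le3/2$, its effect is to apply $g$ to $v$.*

*(b) If it is cut$(\pm e_j)$, then $\pm v_j\ge0$ at the end, with equality if $\pm v_j\le0$ at the start.*

*(c) If it is unit and initially $v=0$, then $v=\omega_0e_1$ at the end, with $0.99\le\omega_0\le1.01$.*

*Moreover, a coordinate of $v$ on which no coupled wall acts keeps its sign, and is constant if its absolute value is at most $3/2$.*

Proof: A box wall acts on a single coordinate, only when its absolute value is $2\theta$, and pushes it toward zero. This gives the last assertion.

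Let $\psi$ be the multiplier of the coupled wall. The plain wall of the same index is present, so $\psi=0$ whenever $\varphi>0$. If $\varphi<0$ throughout, that plain wall is never tight, and then $\int\psi\ge\Lambda/4$.

In (a), as long as no box wall is tight, $v'=\psi g$ and $(\|v\|^2)'=2\psi\varphi\le0$. Hence no box wall ever becomes tight, and $\varphi'=\psi\|g\|^2$. Since $\varphi\ge-3$ initially and $\Lambda/4>3$, the function $\varphi$ cannot remain negative. It does not increase while positive. So $v$ moves along $g$ exactly until $g^\top v\ge0$.

In (b), $\varphi'\ge\psi$ while $\varphi<0$, so again $\varphi$ cannot remain negative. It decreases only at the value $2\theta$ and does not increase while positive. In (c), $v_1$ increases only while $v_1\le\theta$, and by the same argument $v_1\ge\theta$ at some moment. □

**Lemma 4.5.** *Let $h<d$. Suppose that call$(h)$ is executed, and that meanwhile no other wall of a cam of index above $h$ acts on $v$ or on cams $1,\dots,h$. Then cam $h$ ends parked.*

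*If cams $1,\dots,h$ all start parked, they all end parked. In that case $\ell^h$ copies of $\Sigma$ are executed, one instruction at a time, and no other coupled wall acts on $v$.*

Proof: A stroke has no plain wall. Hence the multiplier of its coupled wall, which belongs to a cam $i>h$, has integral at least $\Lambda_i/4\ge(M+1)\Lambda_h$. So Lemma 4.3 and then Lemma 4.2 apply to cam $h$, and it ends parked.

If it starts parked, its list is executed in order during the forward stroke, and its coupled walls are not tight at other times. This proves the case $h=1$. For $h>1$, apply the induction hypothesis to each of the $\ell$ copies of call$(h-1)$. Outside these calls, Lemma 4.2 with $\psi=0$ applies successively to cams $h-1,\dots,1$. They stay parked and have no tight coupled wall. □

**Theorem 4.6.** *Every motion with $X_d(0)\le0$ brings $v$ to a point $\omega_0e_1$ with $\omega_0>0$. It then applies $\Sigma_{\rm in}$, $\ell^d$ copies of $\Sigma$, and $\Sigma_{\rm out}$ to $v$, after which $v$ is constant.*

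*Let $g$ be the last cut of $\Sigma_{\rm out}$, and suppose that $g^\top v\ne0$ just before it is applied. Then its coupled wall is tight at some time if and only if $g^\top v<0$ at that moment.*

Proof: The force on cam $d$ is always $(1,-1)$. By Lemma 4.1 and (4.3), whenever $X_d\le0$ we have $X_d'\ge1$ and no coupled wall of this cam is tight. So $X_d$ reaches $0$ and stays nonnegative. Lemma 4.3 applies to every sufficiently long interval starting at that moment, and the list of cam $d$ is executed once.

Its first part parks cams $d-1,\dots,1$ in turn, by the first assertion of Lemma 4.5. Cams already parked do not interfere, by Lemma 4.2 with $\psi=0$. The second part makes $v=0$ and then $v=\omega_0e_1$, by Lemma 4.4(b) and (c). Applying a cut does not increase the norm, so Lemmas 4.5 and 4.4(a) give the stated effect of the third part.

The last coupled wall can be tight only while its instruction is executed. If $g^\top v>0$, then $v$ is constant during that time and the plain wall keeps the coupled wall slack. If $g^\top v<0$, then $v$ moves, so the coupled wall is tight at some time. □

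## 5. The Lower Bound

We first simulate a machine by cuts. A *stack machine* has finitely many states $0,1,\dots$, with initial state $0$, and four stacks. A stack holds an infinite sequence of bits, all but finitely many of them zero. In one step the machine reads the four top bits, changes its state, and on each stack pushes a bit, pops a bit or does nothing. Halting configurations are left unchanged. Such a machine simulates a two-tape Turing machine with constant overhead: use two stacks for each tape, and encode symbols by blocks of bits, with zeros for the blank.

A stack $b_1b_2\cdots$, read from the top, has the *value* $\sum_i2b_i4^{-i}\in[0,2/3]$. Name the first six coordinates of $v$ as $\omega,q,s_1,\dots,s_4$. We say that $v$ *represents* a configuration if $\omega>0$, the state is $q/\omega$, the stacks have values $s_i/\omega$, and all other coordinates vanish.

**Lemma 5.1.** *For every stack machine there are lists of cuts with the following effects on every vector representing a configuration:*

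*(a) the result represents the next configuration;*

*(b) the result represents the configuration with a prescribed bit pushed on the first stack;*

*(c) the result has $q<0$ if the state is accepting, and $q>0$ otherwise.*

Proof: Say that a list *realizes* a positively homogeneous map $F$ of $E^7$ if it sends $(x,0)\in E^D$ to $(\nu F(x),0)$ for a constant $\nu>0$. Compositions of realizable maps are realizable. The two cuts $g,-g$ project on the hyperplane $g^\top v=0$, so $v_i\leftarrow0$ is realizable. Projecting on $v_i=v_8$ and then on $v_8=0$ halves $v_i$. Halving the other six coordinates realizes the doubling of $v_i$.

Write $x^+=\max\{x,0\}$. Let $i\ne j$ be at most $7$, and let $\sigma,\sigma'=\pm1$. Halve $v_i$, project on $v_8=\sigma'v_j$, apply the cut $e_8$, project on $v_i=\sigma v_8$, and project on $v_8=0$. This replaces $(v_i,v_j)$ by
$$\big((v_i+\sigma(\sigma'v_j)^+)/4,\ v_j/2\big).$$
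After three doublings we have realized $v_i\leftarrow v_i+\sigma(\sigma'v_j)^+$. By repetition, halving and doubling, we can therefore add to $v_i$ any dyadic rational multiple of $v_j^+$ or of $v_j=v_j^+-(-v_j)^+$.

Call a function *admissible* if it is a sum of terms $\alpha f^+$, where $\alpha$ is dyadic and $f$ is a linear form in $v_1,\dots,v_6$ with dyadic coefficients, one of which is $1$. When $v_7=0$, an admissible function can be assigned to any of $v_1,\dots,v_6$, as follows. For each term, form $f$ in place in a coordinate whose coefficient is $1$, add $\alpha f^+$ to $v_7$, and restore that coordinate. Then clear the target, add $v_7$ to it, and clear $v_7$.

It remains to use admissible assignments. We write them for $\omega=1$; constants stand for multiples of $\omega$. The top bit of a stack with value $s$ is $4(s-\frac14)^+-4(s-\frac12)^+$. First replace $q$ by $16q$ plus the binary number formed by the four top bits.

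For integers $q,j$ and $0\le s\le1$, the expression
$$(s+q-j)^+-(q-j)^+$$
equals $s$ if $q\ge j$, and $0$ otherwise. Take differences in $j$, and use also the case $s=1$. It follows that, for $q$ in a finite range, every function $\alpha_qs+\beta_q$ with dyadic $\alpha_q,\beta_q$ agrees with an admissible one. Pushing $b$ replaces $s$ by $(s+2b)/4$, and popping $b$ replaces it by $4s-2b$. So we can update each stack according to $q$, and finally replace $q$ by the next state. This proves (a). Parts (b) and (c) are single admissible assignments. □

Next we transfer the polytope to $\mathcal N_P$. Let $Q\subset E^{n-1}$ be as in Section 4, and let $K,\Lambda$ refer to cam $d$. The plain wall of index $M$ and the right wall give
$$c^\top u\le(1-\kappa)X_d+KM^2\le\gamma:=M\Lambda-KM^2\qquad(u\in Q),$$
with equality when both are tight. The number $\rho=nM^2\Lambda$ bounds $\gamma$, every $|b_j|$, and the norm of every point of $Q$. Put
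$$H=2400M\rho,\qquad w=(c,-\gamma/H),\qquad P=\{w\},\qquad R=\{r_j=(a_j,-b_j/H)\}. \tag{5.1}$$

**Lemma 5.2.** *In (5.1), $Cone(R)$ is pointed, and $x_0=(u^0,H)$ is a valid start for every $u^0\in Q$. There is a motion starting at $u^0$ in which wall $j$ is tight at some time if and only if $r_j\in R_k$ for some $k$. The run of $\mathcal N_C$ corresponds in the same way to a motion with $X_d(0)\le0$.*

Proof: The inequalities $r_j^\top(u,H\theta)\ge0$ read $a_j^\top u\ge\theta b_j$. The box walls force $\theta\ge0$, and $Q$ is bounded. So the dual cone of $Cone(R)$ is
$$\{\theta(u,H)\mid u\in Q,\ \theta\ge0\}.$$
It has interior points, so $Cone(R)$ is pointed. On it we have $w^\top x\le0$, and also $(x_0-w)^\top x\ge0$ because $H\ge\rho$. By Farkas' lemma both $0$ and $x_0$ lie in $w+Cone(R)$. Thus $x_0$ is valid and the solution of (1.1) is $0$.

By Lemma 2.1, the iterates are positive multiples of the vertices of a polygonal path $x(t)=(u(t),H\theta(t))$ that starts at $x_0$ and has velocities $y_1,y_2,\dots$. By (2.2), this path satisfies every condition for a motion except possibly the bound on $\theta$.

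We claim that $y_k=0$ or $\|y_k\|\ge1/2$. Here $\theta>0$, since $x_{k-1}\ne0$. Consider cam $d$ at $x_{k-1}$, and use (4.2) and (4.3).

- If no floor wall is tight, then $S'\le-1$.
- If a floor wall is tight and the right wall is not, then the roof is not tight and $X'+\kappa S'\ge1-\kappa$.
- If a floor wall and the right wall are tight, that floor wall has index $M$. Then $w^\top x=0$, which is the maximum over the dual cone. As $y_k$ is a feasible direction, $\|y_k\|^2=w^\top y_k\le0$.

This proves the claim. The nonnegative quantity $-w^\top x(t)$ is initially at most $3\rho$ and decreases at the rate $\|y_k\|^2$. Hence the path lasts for a time at most $12\rho$. Its speed is at most $\|w\|\le2$, so $|\theta-1|\le24\rho/H=1/(100M)$.

In particular no iterate is $0$. The algorithm therefore stops in Step 3 with $y_k=0$, after forming $R_k$ at every vertex. Continuing the path as a constant gives a motion. A wall that is tight somewhere on a segment is tight at an end of it, which gives the stated equivalence.

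For $\mathcal N_C$, note that $w$ is not optimal. By (2.1), $z_0^\top r_j/\|r_j\|\ge\|z_0\|^2>0$ for all $j$, with equality for the rays used in a convex representation of $z_0$. So $z_0$ is a positive multiple of $(\zeta,H)$ with $\zeta$ interior to $Q$, and the rays used minimize $(a_j^\top\zeta-b_j)/\|r_j\|$. We have $1\le\|r_j\|\le3$, and box walls have slack at most $4$. Hence the walls used have slack at most $12$ at $\zeta$.

Suppose that $\zeta$ has $X_d>0$. Then some wall used has a positive coefficient of $X_d$. The only such wall is the left wall of cam $d$, whose slack exceeds $M^2\Lambda>12$, a contradiction. So $\zeta$ has $X_d\le0$. Finally, the path from $(\zeta,H)$ first moves in direction $w$ to a positive multiple of the start of $\mathcal N_C$, and from there on the two runs form the same sets of rays. □

**Theorem 5.3.** *Let $n\ge13$, $d=\lfloor(n-9)/2\rfloor$ and $\varepsilon>0$. No deterministic multitape Turing machine solves RAY($n$) or WALL($n$) in time $O(L^{d-\varepsilon})$. This remains true on families of inputs with $B=O(\log m)$ and the following properties.*

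*(a) For RAY($n$), $|P|=1$, and the answer is unchanged if $x_0$ is replaced by the start prescribed by $\mathcal N_C$.*

*(b) For WALL($n$), the answer is unchanged if $x_0$ is replaced by any point in a part of $Q$ of relative volume $1-O(1/m)$.*

Proof: We may assume $\varepsilon<1$. Choose rationals $d-\varepsilon<\alpha<\alpha'<d$ and a language as in Theorem 2.3(c). A fixed stack machine decides it within $\ell^d$ steps on all words of sufficiently large length $\ell$.

Given such a word, use Lemma 5.1 to choose the three lists. The list $\Sigma_{\rm in}$ pushes the code of the word on the first stack, and $\Sigma$ performs one step. The list $\Sigma_{\rm out}$ is that of Lemma 5.1(c), followed by the cut for $q\ge0$. Their lengths are $O(\ell)$, $O(1)$ and $O(1)$. Build $Q$ with $D=n-2d$ for WALL($n$), and with $D=n-1-2d$ for RAY($n$). In both cases $D\ge8$. Let $j^*$ be the coupled wall of the last cut.

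The vector $\omega_0e_1$ represents the initial state with empty stacks. By Theorem 4.6, a motion with $X_d(0)\le0$ touches wall $j^*$ exactly when the word is accepted. For WALL($n$) take $x_0=0$. For RAY($n$) take (5.1), $x_0=(0,H)$ and $r^*=r_{j^*}$. Lemma 5.2 shows that this instance has the correct answer, and it also gives (a).

The sections of $Q$ at the values $X_d\le0$ are all equal, and they contain the sections at positive values. So the part $X_d\le0$ has relative volume at least $M/(M+1)$. Both $M$ and $m$ are of order $\ell$, which gives (b).

All numerators and denominators are at most $M^{O(d)}$. Thus $B=O(\log m)$ and $L=O(\ell\log\ell)$, and the instance can be written in time $\ell(\log\ell)^{O(1)}$. An algorithm running in time $O(L^{d-\varepsilon})$ would decide the language in time $O(\ell^\alpha)$, a contradiction. □

It follows that the nearly linear dependence on the number of iterations in Theorem 3.3 cannot be improved, whatever fixed polynomial in the input length is allowed.

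**Corollary 5.4.** *For every $0<\varepsilon<1$, every constant $C$ and all sufficiently large $n$, no deterministic multitape Turing machine solves RAY($n$) or WALL($n$) in time $O(N^{1-\varepsilon}L^C)$.*

Proof: By Lemma 2.2 this time is $O(L^{(1-\varepsilon)n/2+C})$. For large $n$ the exponent is smaller than $\lfloor(n-9)/2\rfloor$. □

## 6. Concluding Remarks

The lower bound also holds for the algorithm of [20], which is the case $R=\emptyset$, if we ask whether a given point enters some $P_k$. Replace (5.1) by $P=\{w\}\cup\{w+\Gamma r_j\}$. By Carathéodory's theorem and Cramer's rule, an integer $\Gamma$ of $O(\log m)$ bits has two properties. It places $x_0=(0,H)$ in $C(P)$, and for every subset $R'$ of the rays it places $Nr(w+Cone(R'))$ in $C(\{w\}\cup(w+\Gamma R'))$. The directions $y_k$ and the step lengths (2.3) are then unchanged.

In our instances each simulated step multiplies $\omega$ by a positive factor of at most $1/2$. Written in fractions, the last iterate therefore has $\Omega(m^d)$ digits, although every $y_k$ has $O(\log m)$ digits. Thus the recursive algorithm avoids linear equations at the price of carrying a long computation in its current point. For the same reason, our theorems concern the exact path and give no lower bound for approximating it.

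The exponents refer to Turing machines. A random access machine with logarithmic cost can be simulated with quadratic overhead [7], so for $d\ge3$ it cannot solve either problem in time $O(L^{d/2-\varepsilon})$. We have not closed this factor of two, nor the additive gap between Theorems 3.3 and 5.3.
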